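# Superlinear Convergence and Sharp Round Complexity in Distributed Semi-Supervised Sparse Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication rounds are a main cost of fitting a sparse model across many machines. Tu, Liu, Mao and Xu (2023) showed that unlabeled covariates at the master machine reduce this cost. With $n^*$ covariate vectors and a sparse precision matrix, their bound for an $s$-sparse parameter in $\mathbb R^p$ gains at best a factor $s^{3/2}\sqrt{\log p/n^*}$ per round. We give an estimator that converges superlinearly. For least squares, $T\le\log p$ rounds multiply the initial error by $\{Cs\log p/(Tn^*)\}^{T/2}$, until the centralized rate is reached. Neither a sparse precision matrix nor a minimum signal strength is needed, and the method extends to non-smooth $M$-estimation and generalized linear models. We prove matching lower bounds, including the factor $T^{-T/2}$. They hold for all gradient protocols in sufficiently high dimension and, when the number $m$ of machines is polylogarithmic in $p$, for arbitrary protocols with nearly linear communication. In these regimes the optimal number of rounds is, up to rounding, $(1+o(1))\log m/\log\{n^*\log m/(s\log p)\}$.

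*Keywords*: distributed learning; semi-supervised learning; superlinear convergence; round complexity; $M$-estimation

## 1 Introduction

High-dimensional data are often held by many machines that cannot pool them, and covariates are often cheaper than labels. We consider the estimation of an $s$-sparse parameter
$$\beta^*=\operatorname{argmin}_{\beta\in\mathbb R^p}\mathbb E f(X^\top\beta,Y)$$
when each of $m$ machines has $n$ labeled observations and the master machine has $n^*\ge n$ covariate vectors in total. With $N=mn$, the pooled data give $\ell_2$-error $\sqrt{s\log p/N}$. We ask how many rounds of communication are needed to reach this rate.

Tu et al. (2023) studied this setting with a multi-round debiased estimator, DISSD. They assume that $\Sigma^{-1}=(\mathbb EXX^\top)^{-1}$ has $\ell_q$-sparse rows with bounded $\ell_1$-norms. For smooth losses, their main theorem shows that one round turns an $\ell_2$-error $r$ into an error of order
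$$\sqrt{\frac{s\log p}{N}}+r\,s^{3/2}\Big(\frac{\log p}{n^*}\Big)^{(1-q)/2}+\sqrt s\,r^2. \tag{1}$$
Their bounds for non-smooth losses and generalized linear models (GLMs) are larger.

Much of the supervised literature builds on the approximate Newton method of Shamir et al. (2014). Wang et al. (2017) and Jordan et al. (2019) solve a shifted Lasso and contract by about $s\sqrt{\log p/n}$ per round. Tan et al. (2022) treat quantile regression when $n\gtrsim s^2\log p$. Liu et al. (2019) obtain linear convergence with cardinality-constrained subproblems. Zhang et al. (2026) use folded concave reweighting to obtain an oracle property. In all guarantees known to us that do not assume strong signals, the error caused by the inexact Hessian shrinks by a fixed factor per round. At the smallest admissible sample size, this gives order $\log m$ rounds.

On the side of lower bounds, Braverman et al. (2016) bound the total number of bits. Arjevani and Shamir (2015) bound the number of rounds under a span assumption, for local objectives that do not come from i.i.d. data. They ask for multi-round bounds free of that assumption.

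We prove three results.

- **One round.** We replace (1) by $\sqrt{s\log p/N}+r\sqrt{s\log p/n^*}+r^2$, for smooth losses, non-smooth losses and GLMs, with no sparsity of $\Sigma^{-1}$ (Theorem 1).
- **Many rounds.** The estimator beats the iteration of its own one-round bound by a factor $(C/T)^{T/2}$ for least squares and $T\le\log p$. For all these losses, $O(\log m/\log\log m)$ rounds lead from the local rate to the centralized one (Theorem 2 and Corollary 1). This is our main result, and it appears to be new even without unlabeled data.
- **Optimality.** For least squares we match this rate up to a constant per round, with $T$ allowed to grow (Theorems 3 and 4). This determines the number of rounds, including its leading constant (Corollary 2).

**Table 1.** Guarantees for least squares after $T\le\log p$ rounds, from initial error $r$.

| Method | Error beyond $\sqrt{s\log p/N}$ | Sample size at the master | Sparse $\Sigma^{-1}$ |
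|---|---|---|---|
| Wang et al. (2017) | $r(Cs^2\log p/n)^{T/2}$ | $n\gtrsim s^2\log p$ | not needed |
| Tu et al. (2023) | $r\{Cs^3(\log p/n^*)^{1-q}\}^{T/2}$ | $n^*\gg s^{3/(1-q)}\log p$ | needed |
| Theorem 2 | $r\{Cs\log p/(Tn^*)\}^{T/2}$ | $n^*\gtrsim s\log p$ | not needed |
| Lower bounds | $r\{cs\log p/(Tn^*)\}^{T/2}$ | $n^*\ge s\log p$ | may be assumed |

### 1.1 Paper Organization and Notations

Section 2 introduces the estimator for linear regression. Section 3 treats general losses and states the upper bounds. Section 4 states the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

We write $|v|_0,|v|_1,|v|_2$ as usual, and $|v|_{(s)}=\max_{|F|\le s}|v_F|_2$. The operator, Frobenius and maximum column $\ell_1$-norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L_1}$. The support of $\beta^*$ is $S$, and $s\ge|S|$ is a known bound. Observations are independent, and all covariates have the same law. Machine 1 is the master, and $\hat\Sigma$ is the second-moment matrix of its $n^*$ covariate vectors. Finally,
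$$\delta_N=\sqrt{\frac{s\log p}{N}},\qquad \rho=\sqrt{\frac{s\log p}{n^*}},\qquad T^*=\frac{\log m}{\log(\rho^{-2}\log m)}.$$

## 2 Distributed Semi-Supervised Reweighted Estimator for Sparse Linear Regression

Let $Y=X^\top\beta^*+\epsilon$. In one round the master broadcasts $\hat\beta^{(t)}$ and collects the pooled gradient $g(\hat\beta^{(t)})$, where $g(\beta)=N^{-1}\sum_iX_i(X_i^\top\beta-Y_i)$. It then solves one convex problem:
$$\hat\beta^{(t+1)}\in\operatorname{argmin}_\beta\Big\{\tfrac12(\beta-\hat\beta^{(t)})^\top\hat\Sigma(\beta-\hat\beta^{(t)})+g(\hat\beta^{(t)})^\top\beta+\lambda_t\sum_{j\notin A_t}|\beta_j|\Big\}. \tag{2}$$
Here $A_0=\emptyset$ and $A_t=\{j:|\hat\beta^{(t)}_j|>\tau\lambda_{t-1}\}$ for a constant $\tau$. The penalty $\lambda_t$ is given in Algorithm 1. No precision matrix is estimated.

The acceleration comes from $A_t$. A coefficient much smaller than $\lambda_t$ causes little bias, and one much larger than $\lambda_{t-1}$ is no longer penalized. Since $\lambda_t$ decreases at least geometrically, each coefficient is costly in only a bounded number of rounds. The price $s\log p$ of locating the support is therefore shared among all $T$ rounds.

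**Remark 1.** The surrogate in (2) follows Wang et al. (2017) and Jordan et al. (2019). Building it from unlabeled data is due to Tu et al. (2023). Releasing large coordinates is the capped-$\ell_1$ relaxation of Zhang (2010). Deducing a rate $T^{-T/2}$ from a bound on the sum of squared contraction factors is familiar from quasi-Newton theory (Rodomanov and Nesterov, 2022). The new step is to prove such a bound for sparse estimation.

## 3 Distributed Semi-Supervised Reweighted Estimator for Sparse $M$-Estimation and GLM

### 3.1 Normalized Gradients

We use two devices of Tu et al. (2023): separating a scalar from the Hessian, and weighting the GLM gradient. Both amount to choosing a score $\phi(u,y)$ whose expected slope at the truth is a constant $H$. With $b_N=\sqrt{\delta_N}$, put
$$\hat H(\beta)=\sum_{i=1}^N\frac{\phi(X_i^\top\beta+b_N,Y_i)-\phi(X_i^\top\beta-b_N,Y_i)}{2b_NN},\qquad g(\beta)=\frac{\sum_{i=1}^NX_i\,\phi(X_i^\top\beta,Y_i)}{N\hat H(\beta)}.$$
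Let $\kappa=0$ for the square loss, where $\phi(u,y)=u-y$ and $\hat H=1$. Let $\kappa=1$ otherwise.

**Algorithm 1.** Given $\hat\beta^{(0)}$, $s$ and $\tau$, repeat for $t=0,\dots,T-1$:

1. The master broadcasts $\hat\beta^{(t)}$. Each machine returns its $p+1$ partial sums in $g(\hat\beta^{(t)})$.
2. The master sets $\hat e_t=|g(\hat\beta^{(t)})|_{(s)}$ and $\lambda_t=\tau(\delta_N+\rho\hat e_t+\kappa\hat e_t^2)/\sqrt s$.
3. The master computes $\hat\beta^{(t+1)}$ from (2).

**Example 1** (Huber and median regression). Take $\phi(u,y)=f'(u-y)$, where $f$ is the loss.

**Example 2** (GLM with cumulant function $\psi$). Take $\phi(u,y)=\{\psi'(u)-y\}/\max\{\psi''(u),c_l\}$ for a constant $c_l>0$.

### 3.2 Theoretical Results

Fix $K\ge1$. Write $\phi_*(x)=\phi(X^\top\beta^*+x,Y)$ and $\mu(x)=\mathbb E[\phi_*(x)\mid X]$.

**Condition 1.** For all unit vectors $v$, $\|v^\top X\|_{\psi_2}\le K$. The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $N\le p^K$.

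**Condition 2.**

(a) $|\phi_*(x)|\le\bar\phi+K|x|$ for all $x$, where $\|\bar\phi\|_{\psi_2}\le K$.

(b) $\mathbb E[\sup_{|x'-x|\le\delta}|\phi_*(x')-\phi_*(x)|\mid X]\le K\delta(1+|x|)$ for all $x$ and $0<\delta\le1$.

(c) $\mu(0)=0$. For a constant $H\in[1/K,K]$, outside an $X$-event of probability at most $1/N$,
$$|\mu(x)-\mu(x')-H(x-x')|\le\kappa K(|x|+|x'|)|x-x'|\quad\text{for all }x,x'.$$

Section 6.4 verifies Condition 2 for the examples. Write $e_t=|\hat\beta^{(t)}-\beta^*|_2$.

**Theorem 1** (One round). *Assume Conditions 1 and 2, and fix $z\ge1$. There are constants $\tau,C,c>0$, depending only on $K$ and $z$, such that the following holds with probability at least $1-e^{-zs}$ if $\max(\rho,\delta_N,r)\le c$. For every $\hat\beta^{(0)}$ with $|\hat\beta^{(0)}|_0\le s$ and $e_0\le r$, all iterates exist, have at most $Cs$ nonzero entries, and satisfy*
$$e_{t+1}\le C(\delta_N+\rho e_t+\kappa e_t^2),\qquad|\hat\beta^{(t+1)}-\beta^*|_1\le6\sqrt s\,e_{t+1}.$$

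Compared with (1), the contraction factor is smaller by at least a factor $s$. The initial error need only be a small constant. Tu et al. (2023) require $r=o(s^{-1/2})$, and $r=o(s^{-3/2}\log^{-2}p)$ for GLMs.

**Theorem 2** (Superlinear convergence). *In the setting of Theorem 1, let $\Psi(0)=1$ and*
$$\Psi(u)=\Big\{\frac{Cs}{n^*}\Big(1+\frac{\log p}{u}\Big)\Big\}^{u/2},$$
*with $C$ depending only on $K$ and $z$. On the same event, for all $T\ge1$:*

*(i) if $\kappa r\le\rho$, in particular for least squares, then $e_T\le C\delta_N+r\Psi(T)$;*

*(ii) in general, $e_T\le C\delta_N+r\max_{0\le t\le T}(Cr)^{2^t-1}\Psi(T-t)$.*

In (ii), a quadratic phase of $t$ rounds precedes the phase described in (i). Iterating (1) also produces such mixed terms, although Corollary 1 of Tu et al. (2023) does not display them.

**Corollary 1.** *Suppose also that $r\le K\sqrt{s\log p/n}$ and $m\to\infty$. On the same event, $e_T\le C\delta_N$ once*
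$$T\ge(1+o(1))T^*+\kappa(1+\log_2\log_2m).$$

The assumed $r$ is the usual rate of a local penalized fit. Keeping only the $s$ largest entries of that fit at most doubles its error. Note that $T^*\le\log m/\log\log m$ for every admissible $n^*$.

## 4 Lower Bounds on the Number of Rounds

Let $\mathcal P(s,r)$ be the class of linear models with $X\sim\mathcal N(0,\Sigma)$ and independent centered Gaussian noise of variance in $[1/2,1]$, such that:

- $|\beta^*|_0\le s$ and $|\beta^*|_2\le r$;
- the eigenvalues of $\Sigma$ lie in $[1/2,2]$;
- $\Sigma^{-1}$ has $s$-sparse columns and $\|\Sigma^{-1}\|_{L_1}\le2$.

These designs satisfy the condition of Tu et al. (2023) with $q=0$, and $\hat\beta^{(0)}=0$ has error at most $r$. In this section we assume $m\ge2$, $T\ge1$, $\min(n^*,N)\ge s\log p$ and $0<r^2\le\min(1,s\log p/n)$.

A round is a broadcast by the master followed by simultaneous replies. After $T$ rounds the master outputs $\hat\beta$. Randomization and unlimited computation are allowed.

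In a *gradient protocol*, each round gives the master only the exact pooled least squares gradient at a point of its choice. DISSD, the shifted Lasso and Algorithm 1 are of this type. In a *protocol with budget $B\ge1$*, each message is any function of the sender's data and the earlier messages, and the whole transcript takes at most $2^{Bp}$ values.

**Theorem 3** (Gradient protocols). *There are absolute constants $c,p_0>0$ such that, if $p\ge\max(N^5,p_0)$ and $T\le\min(s-1,\log p)$, every $T$-round gradient protocol satisfies*
$$\sup_{\mathcal P(s,r)}\mathbb P\Big\{|\hat\beta-\beta^*|_2\ge r\Big(\frac{c\,s\log p}{Tn^*}\Big)^{T/2}\Big\}\ge\frac12. \tag{3}$$

**Theorem 4** (Arbitrary protocols). *Let $0<\alpha\le1/2$. There are $c,p_0>0$, depending only on $\alpha$, such that (3) holds for every $T$-round protocol with budget $B$, provided*
$$p\ge p_0,\qquad p^\alpha\le s\le p^{1-\alpha},\qquad 40^T\log(mB\log p)\le\tfrac\alpha4\log p.$$

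Since $c$ does not depend on $T$, the factor $T^{-T/2}$ in Theorem 2 is sharp.

**Corollary 2.** *Let $m\to\infty$, $n\ge s\log p$ and $r=\sqrt{s\log p/n}$. Suppose a $T$-round protocol has error $O(\delta_N)$ with probability at least $2/3$, uniformly on $\mathcal P(s,r)$. Then $T\ge(1-o(1))T^*$ in each of these cases:*

*(i) it is a gradient protocol, $p\ge N^5$ and $s>\log m$;*

*(ii) $p^\alpha\le s\le p^{1-\alpha}$, and $m$ and the budget $B$ are at most a fixed power of $\log p$.*

**Remark 2.** On $\mathcal P(s,r)$, Algorithm 1 can be run with budget $O(mT\log p)$. All transmitted numbers are at most $p^C$ in absolute value with probability tending to one. Rounding them to multiples of $(pN)^{-2}$ changes the bound of Lemma 2 by $O(1/N)$. Thus Corollaries 1 and 2 match in both cases, whenever the conditions of Corollary 1 hold.

**Remark 3.** Our hard instance is a statistical version of the tridiagonal quadratic of Nesterov (2004), with hidden directions as in Woodworth and Srebro (2016). The proof of Theorem 3 uses Gaussian conditioning and truncated likelihood ratios, as in work on matrix-vector queries (Simchowitz et al., 2018; Braverman et al., 2020). The proof of Theorem 4 proceeds like a pointer-chasing argument (Nisan and Wigderson, 1993). It uses the factorization of transcript likelihoods as in Braverman et al. (2016).

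## 5 Concluding Remarks and Future Study

Distributed sparse estimation can converge superlinearly, and in the regimes of Corollary 2 the effect of unlabeled data on the number of rounds is given by $T^*$.

Our results concern $\ell_2$ and $\ell_1$ errors. We do not improve the $\ell_\infty$ and normality statements of Tu et al. (2023), although our output is an admissible starting point for their debiasing step. The lower bounds are for least squares only. It remains to extend Theorem 4, with $T$ of order $T^*$, to polynomially many machines, and to remove the need for a known bound $s$.

## 6 Appendix

### 6.1 Technical Lemmas

Fix an integer $M>1+(48K^2)^2$, and put $|v|_\star=|v|_2+|v|_1/\sqrt s$. If $v$ is split into blocks of $s$ entries in decreasing order of magnitude, the $\ell_2$-norms of the blocks sum to at most $|v|_\star$. In particular, $|\xi^\top v|\le|\xi|_{(s)}|v|_\star$. Lemmas 1 and 2 are stated under the assumptions of Theorem 1.

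**Lemma 1.** *With probability at least $1-e^{-zs}/2$, for every $F\subset S^c$ with $|F|\le2Ms$,*
$$\|(\hat\Sigma-\Sigma)_{S\cup F,S\cup F}\|\le C\rho\big\{(\log p)^{-1/2}+\sqrt{|F|/s}\big\}.$$
*On this event, $|u^\top(\hat\Sigma-\Sigma)v|\le C\rho|u|_\star|v|_\star$ for all $u,v$.*

*Proof.* For a fixed set of $d$ coordinates and $d+x\le n^*$, the deviation is at most $C\sqrt{(d+x)/n^*}$ with probability at least $1-2e^{-x}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Take $x=(z+3)s+2|F|\log p$ and sum over $F$. The last claim follows by splitting $u$ and $v$ into blocks. ∎

**Lemma 2.** *There is $c_1>0$ such that, with probability at least $1-e^{-zs}/2$, every $(M+1)s$-sparse $\Delta$ with $|\Delta|_2\le c_1$ satisfies*
$$|g(\beta^*+\Delta)-\Sigma\Delta|_{(s)}\le C(\delta_N+\kappa|\Delta|_2^2).$$

*Proof.* Consider the functions $W\phi_*(X^\top\Delta+u)$, where $u\in\{0,\pm b_N\}$ and $W$ is either $1$ or $v^\top X$ for an $s$-sparse unit vector $v$. On each support take a $1/2$-net for $v$ and a $(pN)^{-1}$-net for $\Delta$. There are at most $e^{Cs\log p}$ combinations.

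At a net point put $x_0=X^\top\Delta+u$. The oscillation over the cell of $\Delta$ is bounded by
$$O=|W|\sup\{|\phi_*(x)-\phi_*(x_0)|:|x-x_0|\le|X|_2/(pN)\}.$$
By Condition 2(a), both $W\phi_*(x_0)$ and $O$ have bounded $\psi_1$-norm. We also have $\mathbb EO\le C/N$, by Condition 2(b) on $\{|X|_2\le pN\}$ and Cauchy–Schwarz on its complement. Bernstein's inequality and a union bound show that all the empirical means lie within $C\delta_N$ of their expectations, with the stated probability.

By Condition 2(c), with Cauchy–Schwarz on its exceptional event,
$$\mathbb E[v^\top X\phi_*(X^\top\Delta)]=Hv^\top\Sigma\Delta+O(\kappa|\Delta|_2^2+N^{-1/2}).$$
This proves the lemma for the square loss. For $\kappa=1$, the same condition gives
$$|\hat H-H|\le C(|\Delta|_2+b_N+\delta_N/b_N)\le H/2.$$
Dividing by $\hat H$ instead of $H$ therefore costs at most $C|\Delta|_2(|\Delta|_2+\sqrt{\delta_N})\le C(|\Delta|_2^2+\delta_N)$. ∎

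The next lemma is a form of the level-$j$ inequalities (O'Donnell, 2014).

**Lemma 3.** *Let $h\ge2$, let $\varphi:\mathbb R^d\to[0,e^h]$ be measurable, and let $\zeta\sim\mathcal N(0,I_d)$. Put $\ell(u)=\mathbb E\varphi(u+\zeta)$ and $G=(1-\ell)_+^4$. Then $\|\nabla^jG\|_F\le Ch^{j/2}$ for $j=1,2,3$, with $C$ absolute.*

*Proof.* The inner product of $\nabla^j\ell(u)$ with a tensor of unit Frobenius norm equals $\mathbb E[\varphi(u+\zeta)P(\zeta)]$, where $P$ is a Hermite polynomial of degree $j$ with $\mathbb EP^2\le j!$. Gaussian hypercontractivity gives $\|P\|_{L^h}\le h^{j/2}\|P\|_{L^2}$.

If $\ell(u)\le1$, the $L^{h/(h-1)}$-norm of $\varphi(u+\zeta)$ is at most $e$. Hölder's inequality then gives $\|\nabla^j\ell(u)\|_F\le Ch^{j/2}$, and the chain rule applies. Where $\ell>1$, $G$ vanishes. ∎

### 6.2 Proofs of the Results in Section 3.2

We work on the events of Lemmas 1 and 2. Here $C$ does not depend on $\tau$, while $C_\tau$ may. We first choose $\tau$ large and then $c$ small. Put $\Delta_t=\hat\beta^{(t)}-\beta^*$ and
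$$d_t=\delta_N+\rho e_t+\kappa e_t^2,\qquad F_t=\operatorname{supp}(\hat\beta^{(t)})\setminus S,\qquad\nu_t=\sqrt{|F_t|/s}.$$
For $t\ge1$ let $E_t=\{j:|\Delta_{t,j}|>\tau\lambda_{t-1}\}$, so that $A_t\setminus S\subset E_t$.

**Proof of Theorem 1.** We show by induction that
$$|F_t|\le Ms,\qquad|A_t\setminus S|\le s,\qquad e_t\le\sqrt c. \tag{4}$$
This holds at $t=0$. Assume it at $t$.

Since $\Delta_t$ is $(M+1)s$-sparse, $e_t/(K\sqrt{M+1})\le|\Sigma\Delta_t|_{(s)}\le Ke_t$. Lemma 2 gives $\hat e_t+\delta_N\asymp e_t+\delta_N$, and hence
$$\tau d_t/C\le\lambda_t\sqrt s\le C\tau d_t. \tag{5}$$
Let $\xi=g(\hat\beta^{(t)})-\hat\Sigma\Delta_t$. By Lemmas 1 and 2, for $F\subset S^c$ with $|F|\le Ms$,
$$|\xi_{S\cup F}|_2\le C\Big[\delta_N+\kappa e_t^2+\rho e_t\big\{(\log p)^{-1/2}+\nu_t+\sqrt{|F|/s}\big\}\Big]. \tag{6}$$
Thus $|\xi|_{(s)}\le Cd_t\le\lambda_t\sqrt s/2$.

In terms of $\Delta=\beta-\beta^*$, the smooth part of (2) is $\frac12\Delta^\top\hat\Sigma\Delta+\xi^\top\Delta$ plus a constant. Since $|S\cup A_t|\le2s$, the penalty at $\beta$ minus the penalty at $\beta^*$ is at least $\lambda_t\{|\Delta|_1-(1+\sqrt2)\sqrt s|\Delta|_2\}$. So every $\beta$ whose objective value is at most that of $\beta^*$ satisfies
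$$\Delta^\top\hat\Sigma\Delta+\lambda_t|\Delta|_1\le6\lambda_t\sqrt s|\Delta|_2.$$
It follows that $|\Delta|_1\le6\sqrt s|\Delta|_2$, and Lemma 1 gives $\Delta^\top\hat\Sigma\Delta\ge|\Delta|_2^2/(2K)$. This sublevel set is therefore bounded, a minimizer exists, and
$$e_{t+1}\le12K\lambda_t\sqrt s\le C\tau d_t. \tag{7}$$
In particular, $e_{t+1}\le3C\tau c\le\sqrt c$ and $|E_{t+1}|\le(12K/\tau)^2s\le s$.

We bound $|F_{t+1}|$ through the optimality conditions, as in Belloni and Chernozhukov (2013). For $F\subset F_{t+1}\setminus A_t$ with $|F|\le Ms$, these conditions and Lemma 1 give
$$\lambda_t\sqrt{|F|}=|(\hat\Sigma\Delta_{t+1}+\xi)_F|_2\le2Ke_{t+1}+|\xi_F|_2. \tag{8}$$
A set of size $(M-1)s$ would give $\sqrt{M-1}\le24K^2+\sqrt{M-1}/2$, contrary to the choice of $M$. Hence $|F_{t+1}|\le Ms$. This proves (4), and (7) gives the theorem. ∎

**Proof of Theorem 2.** *Step 1: the two phases.* If $d_t\le2\delta_N$ for some $t<T$, then (7) gives $e_{t+1}\le C_\tau\delta_N$ and again $d_{t+1}\le2\delta_N$. In that case $e_T\le C_\tau\delta_N$ and we are done.

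We may therefore assume $\delta_N\le\rho e_t+\kappa e_t^2$ for all $t<T$. Then
$$e_{t+1}\le C_\tau(\rho+\kappa e_t)e_t\le C_\tau\sqrt c\,e_t\le e_t/2. \tag{9}$$
Let $t_0$ be the first $t<T$ with $\kappa e_t\le\rho$, or $T$ if there is none. In case (i), $t_0=0$. In general, (9) gives $e_{t_0}\le r(C_\tau r)^{2^{t_0}-1}$. It remains to prove $e_T\le e_{t_0}\Psi(u)$ when $u=T-t_0\ge1$.

For $t_0\le t<T$ we have $\rho e_t\le d_t\le4\rho e_t$. Put
$$y_t=\frac{e_{t+1}}{d_t},\qquad\omega_t=\frac1{\sqrt{\log p}}+\frac{\delta_N}{\rho e_t}+\frac{\kappa e_t}{\rho}.$$
The last two terms of $\omega_t$ are at most 2. By (9), each is monotone and changes by at least a factor 2 per round. Hence
$$\mathcal W:=\sum_{t=t_0}^{T-1}\omega_t^2\le C(1+u/\log p).$$

*Step 2: two recursions.* Let $t_0<t<T$. By (5) and (6),
$$\sqrt{|E_t|/s}\le Cy_{t-1}/\tau^2,\qquad|\xi_{S\cup F_{t+1}}|_2\le Cd_t(\omega_t+\nu_t+\nu_{t+1}).$$
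Applying (8) to $F_{t+1}\setminus A_t$ gives
$$\nu_{t+1}\le\frac C\tau(y_{t-1}+y_t+\omega_t+\nu_t+\nu_{t+1}). \tag{10}$$

Next take the inner product of the optimality condition with $\Delta_{t+1}$. Since $|\beta_j^*|-|\hat\beta_j^{(t+1)}|\le\min(|\beta_j^*|,|\Delta_{t+1,j}|)$,
$$\frac{e_{t+1}^2}{2K}\le|\xi_{S\cup F_{t+1}}|_2\,e_{t+1}+\lambda_t\sum_{j\notin A_t}\min(|\beta^*_j|,|\Delta_{t+1,j}|).$$
Let $\bar k=\sum_{j\notin A_t}\min(1,|\beta_j^*|/\lambda_t)$. Separating the indices with $|\beta_j^*|\ge\lambda_t$ bounds the last sum by $\sqrt{\bar k}\,e_{t+1}+\lambda_t\bar k$. Therefore $e_{t+1}\le C(|\xi_{S\cup F_{t+1}}|_2+\lambda_t\sqrt{\bar k})$.

If $j\notin A_t\cup E_t$, then $|\beta_j^*|\le2\tau\lambda_{t-1}$. So $\bar k\le|E_t|+k_t$, where
$$k_t=\sum_{j\in S}\min(1,|\beta_j^*|/\lambda_t)\,\mathbb I\{|\beta_j^*|\le2\tau\lambda_{t-1}\}.$$
We obtain
$$y_t\le C\big(\omega_t+\nu_t+\nu_{t+1}+y_{t-1}/\tau+\tau\sqrt{k_t/s}\big). \tag{11}$$

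*Step 3: summing over rounds.* By (5) and (9), $\lambda_t\le\lambda_{t-1}/(2\tau)$ for $t_0<t<T$ when $c$ is small. Fix $j\in S$. The rounds with $\lambda_t\ge|\beta_j^*|$ contribute at most 2 to $\sum_tk_t$, by a geometric series. At most two rounds have $\lambda_t<|\beta_j^*|\le2\tau\lambda_{t-1}$. Hence $\sum_{t_0<t<T}k_t\le4s$.

Let $\mathcal Y=\sum_{t=t_0}^{T-1}y_t^2$ and $\mathcal V=\sum_{t=t_0+1}^T\nu_t^2$. Square and sum (10) and (11), using $\nu_{t_0+1}^2\le M$ and $y_{t_0}\le C\tau$:
$$\mathcal V\le M+C\tau^{-2}(\mathcal Y+\mathcal W+\mathcal V),\qquad\mathcal Y\le C(\tau^2+\mathcal W+\mathcal V+\tau^{-2}\mathcal Y).$$
For large $\tau$, these give $\mathcal Y\le C_\tau(1+u/\log p)$. By the arithmetic–geometric mean inequality,
$$\frac{e_T}{e_{t_0}}\le\prod_{t=t_0}^{T-1}4\rho y_t\le\Big(\frac{16\rho^2\mathcal Y}{u}\Big)^{u/2}\le\Psi(u).\qquad∎$$

**Proof of Corollary 1.** Let $x=\rho^{-2}\log m\to\infty$. For $u\ge T^*$, using $\log m\le K\log p$,
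$$\frac{s}{n^*}\Big(1+\frac{\log p}u\Big)=\frac{\rho^2}{\log p}+\frac{\rho^2}u\le\frac{K+\log x}{x}=x^{-1+o(1)}.$$
So $\Psi(u)\le m^{-1/2}$ for all $u\ge(1+o(1))T^*$. This settles $\kappa=0$, because $rm^{-1/2}\le K\delta_N$.

For $\kappa=1$, it settles the terms of Theorem 2(ii) with $t\le1+\log_2\log_2m$. In the other terms, $(Cr)^{2^t-1}\le1/m$ and $\Psi\le1$. ∎

### 6.3 Proofs of the Results in Section 4

We bound the error probability under a prior, so protocols may be taken deterministic. Throughout, $p$ is large and $c_0$ is a small constant. For Theorem 4, constants may depend on $\alpha$.

**The prior.** Let $k=\lfloor s/(T+1)\rfloor\ge s/(4T)$. Let $\mathcal A$ consist of $T+1$ levels of $k$ elements each. Two elements are *neighbors* if their levels differ by one. Put
$$\theta^2=c_0k\log p/n^*,\qquad\theta_0^2=c_0kr^2/s.$$
Let $(Y,(Z_a)_{a\in\mathcal A})$ be centered Gaussian with unit variances. Set $\operatorname{Cov}(Y,Z_a)=\theta_0/\sqrt k$ on level 1 and $\operatorname{Cov}(Z_a,Z_b)=\theta/k$ for neighbors. All other covariances are zero.

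Draw a uniform injection $J:\mathcal A\to\{1,\dots,p\}$, common to all observations. Set $X_{J_a}=Z_a$, and let the other coordinates be independent standard normals.

The covariance $\Gamma$ of $(Y,X)$ satisfies $\|\Gamma-I\|\le\theta_0+2\theta\le1/2$. Also $\|\Sigma-I\|_{L_1}\le2\theta$, and $\Sigma$ is the identity outside the range of $J$.

Let $u_t$ be the normalized indicator of the columns of level $t$. Then $\beta^*=\theta_0\Sigma^{-1}u_1$, so the model lies in $\mathcal P(s,r)$. In the basis $u_1,\dots,u_{T+1}$, $\Sigma$ is tridiagonal with diagonal 1, off-diagonal $\theta$ and determinant at most 1. Cramer's rule gives $|u_{T+1}^\top\beta^*|\ge\theta_0\theta^T$, and $\beta^*$ is constant on each level.

Let $\hat S$ index the $s$ entries of $\hat\beta$ largest in absolute value. Restricting $\hat\beta$ to $\hat S$ at most doubles its error. If $\hat S$ misses at least half of the last level, then
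$$|\hat\beta-\beta^*|_2\ge\theta_0\theta^T/\sqrt8\ge r\{cs\log p/(Tn^*)\}^{T/2}.$$
By Markov's inequality, it suffices to prove
$$\mathbb P(J_a\in\hat S)\le1/4\quad\text{for every $a$ of level }T+1. \tag{12}$$

**Deleting an element.** For $A\subset\mathcal A$, *model $A$* replaces each $Z_b$ with $b\notin A$ by independent standard normal noise. Fix $a\in A$ and one observation. Let $Z'$ consist of $(Z_b)_{b\in A\setminus a}$, together with $Y$ if the observation is labeled. Let $\Gamma_0=\operatorname{Cov}(Z')$ and $\gamma=\operatorname{Cov}(Z',Z_a)$. In model $A$,
$$Z_a\mid Z'\sim\mathcal N(U_a,1-v_a),\qquad U_a=\gamma^\top\Gamma_0^{-1}Z',\qquad v_a=\operatorname{Var}U_a\le2|\gamma|_2^2.$$
The likelihood ratio of model $A$ to model $A\setminus a$ is this conditional density divided by the standard normal density. If $d\ge1$ and $d^2v_a\le1/2$, its $d$-th moment under model $A\setminus a$ is
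$$(1-v_a)^{-(d-1)/2}\{1-(d-1)^2v_a\}^{-1/2}\le e^{d^2v_a}.$$
Each $v_a$ is at most $6c_0$, and their sum over the observations of one machine is at most $6c_0\log p$. So the likelihood ratio $L$ of the data of at most two machines satisfies, under model $A\setminus a$,
$$\mathbb EL^d\le p^{12c_0d^2}\qquad\text{if }12c_0d^2\le1. \tag{13}$$

**Proof of Theorem 3.** *Step 1: a stronger oracle.* Let $D$ be the matrix whose $N'=N-n$ rows are the vectors $(Y_i,X_i)$ outside the master. A gradient query is determined by the master's data and a product $D^\top Dw$.

We let the master choose orthonormal vectors $w_1,w_2,\dots$ adaptively. In round $t$ it receives $Dw_t$ and $x_t=D^\top l_t$. Here $l_t$ is a unit vector and $\chi_tl_t$, with $\chi_t>0$, is the component of $Dw_t$ orthogonal to $l_1,\dots,l_{t-1}$. These answers determine $D^\top Dw_t$. Put $W_t=(w_1,\dots,w_t)$.

Each measurement of $D$ is linear and is chosen from the master's data and earlier answers. By the chain rule, conditional laws and likelihood ratios given $J$ can be computed with the measurements frozen at their realized values. After a rotation of the rows, the information in $t$ rounds is the full rows $x_1,\dots,x_t$ and the projections of the other $N'-t$ rows on $W_t$. These projections equal zero. Consequently:

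- Given $J$ and the past, $\chi_t^2/2$ is stochastically dominated by a chi-square variable with $N$ degrees of freedom. So $\chi_t^2\le CN$ except with probability $e^{-N}\le1/p$.
- Given also $Dw_t$, the vector $x_t$ is $\mathcal N(0,\Gamma)$ conditioned on $W_t^\top x_t=(0,\dots,0,\chi_t)^\top$.

For $t\le T$, let $\mathcal K_t$ index the rows of $W_t$ of norm greater than $p^{-1/4}$. Let $\mathcal K_{T+1}=\hat S$. Each set has at most $T\sqrt p$ elements, and $\mathcal K_{t+1}$ is known after round $t$. Let $\mathcal E_t$ be the event that $J_b\notin\mathcal K_u$ for all $1\le u\le t$ and all $b$ of level at least $u$.

*Step 2: the likelihood ratio.* Fix $0\le t\le T$ and $a$ of level greater than $t$. Let $\mathbb Q$ be the law with $a$ deleted on all machines, and let $\Gamma'$ be its covariance. The likelihood ratio $\Lambda=d\mathbb P/d\mathbb Q$ of $J$, the master's data and the first $t$ answers satisfies
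$$\log\Lambda\le\log L+\sum_{u\le t}\big(v_a+\sqrt{v_a}\,|y_uz_u|\big)+\frac N2\Big|\log\frac{\det W_t^\top\Gamma'W_t}{\det W_t^\top\Gamma W_t}\Big|.$$
Here $L$ is the ratio for the master's data, $y_u=x_{u,J_a}$, and $\sqrt{v_a}\,z_u$ is $U_a$ evaluated at $x_u$. We bound the three terms on $\mathcal E_t$. The last two are absent if $t=0$.

By (13), $\mathbb E_{\mathbb P}L=\mathbb E_{\mathbb Q}L^2\le p^{0.01}$. Hence $L\le p^{0.23}$ except with probability $p^{-0.22}$.

Both $y_u$ and $z_u$ have the form $\pi^\top x_u$ with $\pi^\top\Gamma\pi=1$. In both cases $\Gamma\pi$ is supported on the columns of $a$ and its neighbors, whose levels are at least $t$. On $\mathcal E_u$ we therefore have $|W_u^\top\Gamma\pi|_2\le\sqrt{2s}\,p^{-1/4}$.

If also $\chi_u^2\le CN$, then $\pi^\top x_u$ is conditionally Gaussian with variance at most 1 and squared mean at most $CsN/\sqrt p\le1$. Both events are determined before $x_u$ is revealed. Iterating the conditional bound $\mathbb E\exp\{(\pi^\top x_u)^2/4\}\le C$ gives
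$$\sum_{u\le t}(y_u^2+z_u^2)\le C(T+\log p)$$
on $\mathcal E_t$, except with probability $CT/p$. The second term is then at most $C\sqrt{c_0}\log p\le0.01\log p$.

Finally, $W_t^\top(\Gamma-\Gamma')W_t$ has rank at most two and norm at most $C\sqrt{s/p}$. The third term is at most $CN\sqrt{s/p}\le1$.

*Step 3: conclusion.* We have shown that $\mathbb P(\mathcal E_t,\Lambda>p^{1/4})\le Cp^{-0.22}$. Under $\mathbb Q$, given the data and the other positions, $J_a$ is uniform on at least $p/2$ columns. Hence
$$\mathbb P(\mathcal E_t,\,J_a\in\mathcal K_{t+1})\le Cp^{-0.22}+p^{1/4}\cdot2Tp^{-1/2}\le Cp^{-0.22}.$$
There are at most $s(T+1)\le2p^{0.2}\log p$ pairs $(a,t)$. So $\mathbb P(\mathcal E_{T+1})\to1$, which gives (12). ∎

**Proof of Theorem 4.** Let $D_i$ be the data of machine $i$ and $\Pi_t$ the transcript of the first $t$ rounds. We use the *rectangle property*: the inputs that produce a given partial transcript form a product set over the machines.

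*Step 1: the quantity to be bounded.* For $a\in A$, let $\mathbb P^I_{A,a}$ be the law under which the machines in $I$ follow model $A$ and the others follow model $A\setminus a$. Let $\mathrm{TV}_t$ denote total variation distance between laws of $(J,\Pi_t)$. Define
$$\eta_t=\max\big\{\mathrm{TV}_t(\mathbb P^{\{i\}}_{A,a},\mathbb P^\emptyset_{A,a}):\ i\le m,\ a\in A\subset\mathcal A,\ a\text{ of level}>t\big\}.$$
Clearly $\eta_0=0$. By the rectangle property, the likelihood ratio of $(J,\Pi_t)$ under $\mathbb P^I_{A,a}$ against $\mathbb P^\emptyset_{A,a}$ is a product $\prod_{i\in I}\ell_i$ of one-machine ratios. Since $(1-\prod\ell_i)_+\le\sum(1-\ell_i)_+$,
$$\mathrm{TV}_t(\mathbb P^I_{A,a},\mathbb P^{I'}_{A,a})\le2m\eta_t\quad\text{for all $I,I'$ and $a$ of level}>t. \tag{14}$$
The bound remains true if we adjoin $(D_i)_{i\in I\cap I'}$, because these data have the same conditional law given $(J,\Pi_t)$ under both measures.

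We will show that, for $t<T$ and every $h\ge2$,
$$\eta_{t+1}\le Cp^{-\alpha/2}\log p+C\Big\{\frac Bh+(h\log p)^{3/2}(p^{-\alpha/2}+m\eta_t)^{1/2}\Big\}^{1/4}. \tag{15}$$
Fix $i$, $A$ and $a\in A$ of level at least $t+2$. Write $\mathbb Q=\mathbb P^\emptyset_{A,a}$, and let $U$ be the vector of values of $U_a$ on machine $i$.

Under $\mathbb P^{\{i\}}_{A,a}$, column $J_a$ of $D_i$ is $U$ plus independent noise with variances $1-v_a$. Raising these variances to 1 costs at most $C(\sum v_a^2)^{1/2}\le C\log p/\sqrt{n^*}$ in total variation, by Pinsker's inequality. This is covered by the first term of (15). It remains to compare $\mathbb Q$ with the law in which that column is shifted by $U$.

*Step 2: reduction to a smooth function.* Generate $J$ as follows. Draw a uniform set $\mathcal C$ of $\lfloor p/2\rfloor$ columns, draw $J_a$ in $\mathcal C$, and draw the other positions outside $\mathcal C$.

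Let $\Pi'$ consist of $\Pi_t$, the next broadcast and, if $i\ne1$, the next reply of machine $i$. The ratio $\ell_i$ for $\Pi_{t+1}$ depends only on $(J,\Pi')$, so the other replies can be ignored. Let $\mathcal F$ be generated by $\mathcal C$, $J_a$, $\Pi'$ and all of $D_i$ except its columns in $\mathcal C$.

Under $\mathbb Q$ and given $\mathcal C$, the columns of $D_i$ in $\mathcal C$ are i.i.d. standard normal and independent of $J$ and all other data. By the rectangle property, they remain independent of $J$ given $\mathcal F$. So the conditional density $f$ of column $J_a$ given $(\mathcal F,J)$, relative to the standard normal law, is $\mathcal F$-measurable.

The mutual informations of independent columns with $\Pi'$ sum to at most the entropy of $\Pi'$. Since $J_a$ is uniform on $\mathcal C$, the expected relative entropy of $f$ is at most $Bp\log2/|\mathcal C|\le2B$.

With $\zeta$ standard normal, the likelihood ratio of the shifted law on $(\mathcal F,J)$ is $\mathbb E_\zeta f(U+\zeta)$. Let $G$ be the function of Lemma 3 for $\varphi=\min(f,e^h)$. The total variation distance is at most
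$$\mathbb E_{\mathbb Q}\{1-\mathbb E_\zeta f(U+\zeta)\}_+\le\{\mathbb E_{\mathbb Q}G(U)\}^{1/4}.$$
Markov's inequality applied to $(\log f)_+$ gives $\mathbb E_{\mathbb Q}G(0)\le(2B+1)/h$. It remains to bound
$$\mathbb E_{\mathbb Q}\{G(U)-G(0)\}=\int_0^1\mathbb E_{\mathbb Q}\langle U,\nabla G(\sigma U)\rangle\,d\sigma. \tag{16}$$

*Step 3: leaving one neighbor out.* Let $A'=A\setminus a$. Below, $b$ ranges over the at most $2k$ neighbors of $a$ in $A'$. All have level greater than $t$.

Let $V_b$ be the vector of values on machine $i$ of
$$(\Gamma_0^{-1}Z')_b=(Z_b-U_b)/(1-v_b),$$
where $U_b$ and $v_b$ refer to model $A'$. Then $U=(\theta/k)\sum_bV_b$. Let $\tilde V_b$ be $V_b$ multiplied, observation by observation, by $(1-v_b)(\Gamma_0^{-1}\gamma)_b$. Then $U-\tilde V_b$ does not involve $Z_b$.

Let $V$ and $\tilde V$ be the matrices with these columns. The rows of $V$ are independent Gaussian vectors with covariance at most $2I$, and $|\Gamma_0^{-1}\gamma|_2^2\le8\theta^2/k$. Hence $\|V\|/\sqrt{n^*}$ and $\|\tilde V\|_F/\sqrt{\log p}$ have bounded moments of each fixed order under $\mathbb Q$.

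Fix $\sigma\in[0,1]$, and put $w=\nabla G(\sigma U)$, $w_b=\nabla G(\sigma U-\sigma\tilde V_b)$ and $R_b=\theta\langle V_b,w_b\rangle$. By Lemma 3,
$$w-w_b=\sigma\nabla^2G(\sigma U)\tilde V_b+O(h^{3/2}|\tilde V_b|_2^2).$$
The Frobenius bound on $\nabla^2G$ gives
$$\Big|\sum_b\langle V_b,w-w_b\rangle\Big|\le C\|V\|\big(h\|\tilde V\|_F+h^{3/2}\|\tilde V\|_F^2\big).$$
Similarly, $\sum_b\langle V_b,w_b\rangle^2\le C\|V\|^2(h+h^2\|\tilde V\|_F^2)$. Since $n^*\theta^2/k\le\log p$,
$$\mathbb E_{\mathbb Q}\Big|\langle U,w\rangle-\frac1k\sum_bR_b\Big|\le\frac{C(h\log p)^{3/2}}{\sqrt k},\qquad\frac1k\sum_b\mathbb E_{\mathbb Q}R_b^2\le C(h\log p)^2. \tag{17}$$

*Step 4: each $R_b$ is nearly centered.* Let $\mathbb Q_b=\mathbb P^{\{1,i\}}_{A',b}$. Under $\mathbb P^\emptyset_{A',b}$, given $\mathcal C$, the other positions and all data, $J_b$ is uniform on $p'\ge p/4$ candidate columns. The vector $w_b$ is a function of these conditioning variables.

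Let $L_j$ and $V_{b,j}$ be the values of $d\mathbb Q_b/d\mathbb P^\emptyset_{A',b}$ and $V_b$ when $J_b=j$. In this step, $\mathbb E$ without a subscript refers to $\mathbb P^\emptyset_{A',b}$. By (13) with $d=\lceil4/\alpha\rceil$ and $c_0$ small,
$$\|L_j\|_{L^d}\le p^{\alpha/4},\qquad\|\max_jL_j\|_{L^2}\le p^{\alpha/2}.$$
Given $\mathcal C$, the other positions, their columns and the labels, the pairs $(L_j,V_{b,j})$ are i.i.d. Moreover, $L_j$ has conditional mean 1 and $L_jV_{b,j}$ has conditional mean 0. Since $|w_b|_2\le C\sqrt h$,
$$|\mathbb E_{\mathbb Q_b}R_b|\le C\theta\sqrt h\;\mathbb E\Big|\frac1{p'}\sum_jL_jV_{b,j}\Big|_2\le C\theta\sqrt{\frac{hn^*p^{\alpha/2}}{p}}\le C\sqrt{h\log p}\;p^{-\alpha/4}.$$

Let $\Theta$ be the largest operator norm of a matrix formed from $k$ of the vectors $V_{b,j}$. The Gaussian norm bound and a union bound give $\mathbb E\Theta^4\le C(n^*+k\log p)^2\le C(n^*)^2$. Grouping the candidates in blocks of $k$, in decreasing order of $L_j$, gives
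$$\Big\|\sum_jL_jV_{b,j}V_{b,j}^\top\Big\|\le\Theta^2\Big(\max_jL_j+\frac1k\sum_jL_j\Big).$$
By Cauchy–Schwarz,
$$\mathbb E_{\mathbb Q_b}R_b^2\le Ch\,\frac{n^*\theta^2}k\Big(\frac k{p'}\|\max_jL_j\|_{L^2}+\Big\|\frac1{p'}\sum_jL_j\Big\|_{L^2}\Big)\le Ch\log p.$$

The variable $R_b$ is a function of $(\mathcal C,J,\Pi_t,D_1,D_i)$, because $\Pi'$ is. Also $\mathbb Q=\mathbb P^{\{1,\dots,m\}}_{A',b}$, and $\mathcal C$ is independent of the data given $J$. By (14), the laws of $R_b$ under $\mathbb Q$ and $\mathbb Q_b$ are within $2m\eta_t$ in total variation. A maximal coupling gives
$$|\mathbb E_{\mathbb Q}R_b-\mathbb E_{\mathbb Q_b}R_b|\le\sqrt{2m\eta_t}\,\big\{(\mathbb E_{\mathbb Q}R_b^2)^{1/2}+(\mathbb E_{\mathbb Q_b}R_b^2)^{1/2}\big\}.$$
Sum over $b$, and use (17) and $k\ge p^{\alpha/2}$. This bounds (16) by $C(h\log p)^{3/2}(p^{-\alpha/2}+m\eta_t)^{1/2}$ and proves (15).

*Step 5: conclusion.* Let $\varepsilon_t=p^{-40^{-t}\alpha/2}$. The assumption of the theorem says that $\varepsilon_T\le(mB\log p)^{-2}$.

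We claim that $p^{-\alpha/2}+m\eta_t\le\varepsilon_t$ for $t\le T$. This holds at $t=0$. If it holds at $t<T$, then (15) with $h=\varepsilon_t^{-1/5}$ gives
$$p^{-\alpha/2}+m\eta_{t+1}\le CmB(\log p)\,\varepsilon_t^{1/20}=CmB(\log p)\,\varepsilon_{t+1}^2\le\varepsilon_{t+1}.$$

Finally, let $a$ have level $T+1$. The set $\hat S$ is a function of $(\Pi_T,D_1)$, and $\mathbb P^\emptyset_{\mathcal A,a}(J_a\in\hat S)\le2s/p$. By (14), (13) and Cauchy–Schwarz,
$$\mathbb P(J_a\in\hat S)\le\mathbb P^{\{1\}}_{\mathcal A,a}(J_a\in\hat S)+2m\eta_T\le p^{\alpha/4}\sqrt{2s/p}+2\varepsilon_T\le\tfrac14.$$
This is (12). ∎

**Proof of Corollary 2.** We may assume $T\le T^*\le\log m/\log\log m$. In case (i), Theorem 3 applies. In case (ii), $40^T=(\log p)^{o(1)}$, so Theorem 4 applies.

Since $\delta_N=r/\sqrt m$, (3) forces $\{T/(c\rho^2)\}^T\ge m/C$. As $T\le\log m$,
$$T\ge\frac{\log(m/C)}{\log(\rho^{-2}\log m)+\log(1/c)}=(1-o(1))T^*.\qquad∎$$

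### 6.4 Verification of the Examples

*Least squares.* If $\epsilon$ is sub-Gaussian and $\mathbb E[\epsilon\mid X]=0$, then $\phi_*(x)=x-\epsilon$ satisfies Condition 2 with $H=1$.

*Example 1.* Let $\epsilon$ be independent of $X$, with $\mu(0)=0$ and $H=\mu'(0)$ bounded away from zero. Assume its density is bounded and, for median regression, Lipschitz. Then $\mu'$ is bounded and Lipschitz, which gives (c). The function $f'$ is bounded, which gives (a). It is also monotone, so the expectation in (b) is at most $\mu(x+\delta)-\mu(x-\delta)\le C\delta$.

*Example 2.* As in Tu et al. (2023), let $\psi''$, $\psi'''$ and the dispersion be bounded, and let $\epsilon=Y-\psi'(X^\top\beta^*)$ be sub-Gaussian. Assume $\psi''(X_i^\top\beta^*)\ge c_l$ for all $N$ labeled observations with probability at least $1/2$. By independence, this inequality fails for a single observation with probability at most $1/N$.

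We have $|\phi_*(x)|\le C(|\epsilon|+|x|)$, which gives (a). The function $\phi_*$ is locally Lipschitz with $|\phi_*'(x)|\le C(1+|\epsilon|+|x|)$, and $\mathbb E[\epsilon^2\mid X]$ is bounded. This gives (b). When $\psi''(X^\top\beta^*)\ge c_l$, differentiation gives $|\mu'(x)-1|\le C|x|$ almost everywhere. This gives (c) with $H=1$.
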